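# ON THE NUMBER OF CUTS IN REVERSE CONVEX PROGRAMMING WITH RANDOM LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We consider the reverse convex program

$$\text{(P)}\qquad \text{Minimize}\quad \langle c,x\rangle \tag{1}$$

subject to

$$x\in D=\{x\in S_0:\ \langle A_i,x\rangle\le b_i,\ i=1,\dots,m\},\tag{2}$$

$$g(x)\le 0,\tag{3}$$

where $S_0$ is a polytope in $R^n$, $n\ge2$, and $g$ is a finite concave function on $R^n$.

Algorithm 2 of Nghia and Hieu [12] finds an $\varepsilon$-optimal solution by bisecting the range of the objective and introducing the linear constraints one at a time, as cuts. Every cut calls for a new vertex list, so the method gains from each constraint that it never introduces. In the test problems of [12] about half of the constraints were introduced. Without (3), at most $n$ constraints determine the optimum of a feasible problem, but with (3) all $m$ may be needed.

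We ask what proportion is needed when the pairs $(A_i,b_i)$ are drawn independently from one arbitrary Borel distribution $\mu$. The *data* $S_0,c,g,\varepsilon,\mu$ may depend on $m$, but not on the sample.

The rule of [12], which selects the most violated constraint, may use all of them even in the plane (Section 6). The situation changes if one selects the *first* violated constraint. Call this variant Algorithm F, and let $N$ be its number of cuts. Let $M$ be the length of the range of $\langle c,x\rangle$ on $S_0$, and put

$$d=\lfloor n/2\rfloor,\qquad T=\max\{1,\lceil\log_2(M/\varepsilon)\rceil\}.$$

**THEOREM 1.** *Fix $n\ge2$ and a sequence $T_m\ge2$ with $\ln T_m=o(\ln m)$. Let $N^*(m)$ be the supremum of $\mathbb EN$ over all data with $T\le T_m$. Then*

$$\lim_{m\to\infty}\frac{N^*(m)}m=1-\frac1{\lfloor n/2\rfloor}.$$

*For $n=2,3$, the number $N^*(m)$ has the exact order $m/\ln m$.*

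The change between dimensions three and four does not come from the choice of rule. For suitable data every rule needs $\lfloor m/\ln m\rfloor$ cuts if $n\ge2$, at least $m/25$ cuts if $n\ge4$, and a proportion close to 1 if $n$ is large. For $n\ge4$ we do not determine whether some other rule has a smaller constant than $1-1/d$.

For convex programs, the bound of $n$ constraints underlies the sampling algorithms of Clarkson [4] and the scenario approach of Calafiore and Campi [1]. In the nonconvex theory of Campi, Garatti and Ramponi [2], the number of constraints that determine the solution is observed after solving the problem. We know of no earlier a priori estimate of this number, valid for all $g$ and $\mu$, which is asymptotically smaller than $m$.

The closest geometric results concern $\varepsilon$-nets [6]. For halfspaces, nets of size $O(1/\varepsilon)$ exist in $R^3$ [9] and can be built by repeatedly finding an unhit set [11]. Pach and Tardos [13] showed that a logarithmic factor is necessary in $R^4$ (see also [8]). We use ideas from [3], [5], [7], [8] and [13] at the places indicated. A net, however, excludes only points that violate many constraints, whereas an algorithm for (P) must also exclude points that violate very few. The constant $1-1/d$ comes from balancing these two kinds of points.

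Section 2 describes the algorithm and proves the upper bounds. Section 3 converts covering problems into instances of (P). Lower bounds for an arbitrary rule are given in Section 4, and the proof of Theorem 1 is completed in Section 5. Section 6 compares the two rules on a planar example.

Throughout, $C$ denotes constants depending only on $n$. "With high probability" means with probability tending to 1 as $m\to\infty$.

## 2. THE ALGORITHM AND AN UPPER BOUND

The following procedure is Algorithm 2 of [12] with two changes: the index in case C is the least one, and $S_0$ is given in advance instead of being computed from the constraints.

**ALGORITHM F.**

*Initialization.* Let $\beta_0$ and $\gamma_0$ be the maximum and the minimum of $\langle c,x\rangle$ on $S_0$.

*Iteration $k=0,1,\dots$* Stop if $\beta_k-\gamma_k\le\varepsilon$. Otherwise put $\alpha_k=(\beta_k+\gamma_k)/2$ and find the lexicographically least solution $x^k$ of

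$$\min\{g(x):\ x\in S_k,\ \langle c,x\rangle\le\alpha_k\}.$$

A. If there is no such point, or $g(x^k)>0$, set $\gamma_{k+1}=\alpha_k$.

B. If $g(x^k)\le0$ and $x^k\in D$, record $x^k$ and set $\beta_{k+1}=\langle c,x^k\rangle$.

C. If $g(x^k)\le0$ and $x^k\notin D$, take the least $i$ with $\langle A_i,x^k\rangle>b_i$ and set $S_{k+1}=S_k\cap\{x:\langle A_i,x\rangle\le b_i\}$.

Quantities not mentioned keep their values.

In cases B and C we call $x^k$ a *trial point*. Its *answer* is either "$x^k\in D$" or the first violated inequality. Only three properties will be used:

(i) each trial point is a measurable function of the earlier answers;

(ii) it satisfies all earlier cuts;

(iii) at most $T$ trial points belong to $D$.

The last holds because case B at least halves $\beta_k-\gamma_k$.

**THEOREM 2.** *For all data and all $m\ge3$:*

*(a) if $n\ge4$, then*
$$\mathbb EN\le\Big(1-\frac1d+C\,\frac{\ln(T\ln m)}{\ln m}\Big)m;$$

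*(b) if $n=2,3$ and $T\le\sqrt m$, then $\mathbb EN\le Cm/\ln m$.*

The proof rests on three lemmas. Given a list of linear inequalities, call the set of indices violated by $x$ the *trace* of $x$. The first lemma is a crude form of the bound of Clarkson and Shor [5].

**LEMMA 1.** *For $r,\ell\ge1$, any $r$ linear inequalities in $R^n$ have at most $Cr^d\ell^n$ distinct traces of size at most $\ell$.*

*Proof.* Inequalities with $A_i=0$ may be discarded. Choose a point for each trace, and a simplex containing these points in its interior. Increase the $b_i$ by small generic amounts. The chosen points keep their traces and lie in distinct open cells, and no $n+1$ hyperplanes, including those of the simplex, have a common point.

A cell with trace of size at most $\ell$ has a vertex violating at most $\ell$ inequalities, and a vertex belongs to at most $2^n$ cells. It remains to count such vertices.

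Retain each inequality independently with probability $1/(\ell+1)$. Each such vertex becomes a vertex of the resulting polytope with probability at least $(\ell+1)^{-n}/e$. By the Upper Bound Theorem [10], this polytope has at most $Cr^d$ vertices. □

Put $V(x)=\{(A,b):\langle A,x\rangle>b\}$ and $p(x)=\mu(V(x))$. Given $\delta>0$, call $x$ *heavy* if $p(x)>\delta$, and *light* otherwise. Let $E_r$ be the event that the $r$-th constraint is the first violated one at some heavy point of $R^n$.

The next estimate is of the exponential decay type [3]. To obtain the exact exponent we use a second sample of unequal size, as in [7].

**LEMMA 2.** $\ \mathbb P(E_r)\le Cr^{d-1}(1+r\delta)^{6n}e^{-r\delta}$.

*Proof.* Let $Y$ be the number of $i\le r$ for which some heavy point violates the $i$-th constraint and no other among the first $r$. By symmetry, $\mathbb EY=r\,\mathbb P(E_r)$.

Put $t=r\delta$, $L=\lceil t\rceil$ and $\ell_0=\lfloor Lt\rfloor$. Append $Lr$ new independent constraints to the first $r$. A given heavy point violates at least $\ell_0$ new ones with probability at least $1/2$, since the median of a binomial variable is at least the integer part of its mean. Hence $\mathbb EY\le2\,\mathbb EY'$, where $Y'$ counts the traces with exactly one old index and at least $\ell_0$ new ones.

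A random permutation of the enlarged list does not change its law. After this permutation, a trace of size $\ell+1$ has exactly one old index with probability at most $(\ell+1)\zeta^\ell$, where $\zeta=L/(L+1)$. By Lemma 1,

$$\mathbb EY'\le C(Lr)^d\sum_{\ell\ge\ell_0}(\ell+1)^{n+1}\zeta^\ell\le C(Lr)^d(\ell_0+1)^{n+1}L^{n+2}\zeta^{\ell_0}.$$

Finally, $\ell_0\le L^2$, $\ d+3n+4\le6n$, and $\zeta^{\ell_0}\le2e^{-Lt/(L+1)}\le2e^{1-t}$. □

Light points are controlled differently: each light trial point has a fair chance of lying in $D$, and this can happen only $T$ times.

Attach to the constraints times $t_1<\dots<t_m$, obtained by sorting $m$ uniform variables on $[0,1]$ that are independent of each other and of the constraints. Given $0\le q<1$, call a trial point *late* if it satisfies all constraints with $t_i\le q$.

**LEMMA 3.** *If $(1-q)m\delta\le\ln\big(m/(T\ln^3m)\big)$, the expected number of trial points that are both late and light is at most $Cm/\ln m$.*

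*Proof.* First let the constraints, with their times, form a Poisson process on $[0,1]\times R^{n+1}$ of intensity $m\,dt\otimes\mu$. Reveal all its points with time at most $q$. This determines the answer at every trial point that is not late.

At a late trial point $x$, scan $(q,1]\times V(x)$ in order of time until a point of the process is found or the set is exhausted. By (i) and induction on the scans, the process outside the revealed region remains Poisson with the same intensity, conditionally on the past.

The points found in earlier scans are cuts, so by (ii) none of them lies in $(q,1]\times V(x)$. Thus a late light trial point belongs to $D$ with conditional probability at least

$$e^{-(1-q)m\delta}\ge T\ln^3m/m.$$

Suppose that $\lceil m/\ln m\rceil$ such trial points occur. By (iii), at most $T$ of them belong to $D$. Comparison with a binomial variable of mean at least $T\ln^2m$ and Chernoff's inequality bound the probability of this by $\exp(-\ln^2m/8)$, for large $m$.

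Conditioning the process to have exactly $m$ points gives our model and multiplies this bound by $O(\sqrt m)$. The hypothesis implies $T\le m$, so there are never more than $m+T\le2m$ trial points. The lemma follows. □

*Proof of Theorem 2.* We may assume that $m$ is large. We may also assume $T\le\sqrt m$, since otherwise (a) follows from $N\le m$. Put

$$L_1=\ln\frac m{T\ln^3m},\qquad L_2=(d-1)\ln m+(6n+1)\ln\ln m.$$

(a) Take $\delta=(L_1+L_2)/m$ and $q=L_2/(L_1+L_2)$. The expected number of indices with $i\le qm$ or $t_i\le q$ is at most $qm+\sqrt m$. A cut with any other index $i$ is made at a late trial point, and either this point is light or $E_i$ occurs.

For $i>qm$ we have $L_2\le i\delta\le C\ln m$, so Lemma 2 gives $\mathbb P(E_i)\le C/\ln m$. Together with Lemma 3 this yields

$$\mathbb EN\le qm+Cm/\ln m.$$

It remains to note that $q\le1-1/d+C\ln(T\ln m)/\ln m$.

(b) Now $d=1$. Take $q=0$ and $\delta=L_1/m\ge\ln m/(3m)$. Lemmas 2 and 3 give

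$$\mathbb EN\le\frac{Cm}{\ln m}+C\sum_{i\ge1}(1+i\delta)^{6n}e^{-i\delta}\le\frac{Cm}{\ln m}+\frac C\delta.\qquad □$$

*Remark 1.* Concavity was not used. Suppose that a continuous function is minimized over a compact set subject to the random constraints. Take as trial point the lexicographically least minimizer under the cuts made so far, and stop when it is feasible or when no point remains. Then (i)–(iii) hold with $T=1$. So the bounds of Theorem 2 apply to the smallest subsample that reproduces the *exact* optimal value of any such problem. They also apply to outer approximation for concave minimization, as in [14], when the first violated constraint is selected.

## 3. REDUCTION OF COVERING PROBLEMS TO PROBLEM (P)

Let $\Omega=\prod_{j=1}^d\{1,\dots,n_j\}$, and let $X\subset\Omega$ be nonempty. A *box* is a subset of $\Omega$ that is a product of integer intervals $[l_j,l'_j]$. We pass from boxes to halfspaces by exponential coordinates, as in [13].

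Put $\Lambda=4n^2$. For $\omega\in\Omega$ define $x(\omega)\in R^n$ by

$$x_{2j-1}(\omega)=\Lambda^{\omega_j},\qquad x_{2j}(\omega)=\Lambda^{-\omega_j}\qquad(j=1,\dots,d),$$

with last coordinate 0 if $n$ is odd. To each box we assign the inequality

$$\sum_{j=1}^d\big(\Lambda^{-l'_j}x_{2j-1}+\Lambda^{l_j}x_{2j}\big)\ge2n^2.\tag{4}$$

We also introduce the *auxiliary inequalities*

$$\Lambda^{-\tau}x_{2j-1}+\Lambda^{\tau}x_{2j}\ge\Lambda^{1/2},\qquad j=1,\dots,d,\quad \tau=\tfrac12,\tfrac32,\dots,n_j+\tfrac12.\tag{5}$$

Let $\langle c,x\rangle=x_1+\dots+x_{2d}$. Let $\bar x$ have its first $2d$ coordinates equal to $R/d$, with last coordinate 0 if $n$ is odd. Choose $R$ so large that:

- $\langle c,x(\omega)\rangle<R$ for every $\omega$;
- every $x\ge0$ with $\langle c,x\rangle\ge2R$ satisfies all inequalities (4);
- $\bar x$ satisfies all inequalities (5).

Finally set

$$S_0=\Big\{x\ge0:\sum_{l=1}^nx_l\le4R\Big\},\qquad\varepsilon=R,$$

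$$g(x)=\min\Big\{2R-\langle c,x\rangle,\ \min_{\omega\in X}\sum_{l=1}^{2d}\frac{x_l}{x_l(\omega)}-2d\Big\}.$$

Then $g$ is concave and $T=2$. If $\mu$ is supported on (4) and (5), the point $\bar x$ is feasible for every sample.

Call $I\subset\{1,\dots,m\}$ a *certificate* if deleting the constraints outside $I$ lowers the optimal value $f^*$ of (P) by at most $\varepsilon$. For a feasible problem, the cuts made before stopping form a certificate, whatever rule is used in case C. Indeed, the value under these cuts is at least $\gamma_k\ge\beta_k-\varepsilon\ge f^*-\varepsilon$.

**LEMMA 4.** *Let $\mu$ be supported on (4) and (5).*

*(a) If the sampled boxes cover $X$, then so do the boxes of every certificate.*

*(b) Suppose that every auxiliary inequality occurs among the first $s$ constraints. Then the number of cuts of Algorithm F with index greater than $s$ is at most the number of points of $X$ not covered by the boxes among the first $s$ constraints.*

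*Proof.* We compare nonnegative vectors in their first $2d$ coordinates. Three facts are immediate.

- If $x\le2d\,x(\omega)$, then $x$ violates (4) for every box containing $\omega$, since the sum is at most $n^2$.
- If $x\ge x(\omega)/2$, then $x$ satisfies (4) for every other box, since one term is at least $\Lambda/2$.
- If $g(x)\le0$ and $\langle c,x\rangle<2R$, then $x\le2d\,x(\omega)$ for some $\omega\in X$.

(a) The first and third facts give $f^*=2R$. For $\omega\in X$, the point $x(\omega)\in S_0$ satisfies (3), (5) and the inequalities of all boxes not containing $\omega$. Its objective value is less than $f^*-\varepsilon$, so a certificate must contain a box covering $\omega$.

(b) Suppose that a cut with index greater than $s$ is made at $x$. Then $x$ satisfies (5) and violates some inequality (4). Hence $x\le2d\,x(\omega)$ for some $\omega\in X$. Inequalities (5) with $\tau=\omega_j\pm\frac12$ give

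$$x\ge(1-2d/\Lambda)\,x(\omega)\ge x(\omega)/2.$$

So $x$ violates exactly the inequalities of the boxes containing $\omega$. It follows that $\omega$ is not covered by the first $s$ constraints. The new cut covers $\omega$, so no later trial point is associated with the same $\omega$. □

Our covering problems use a variant of the rectangles of Pach and Tardos [13]. Take integers $a\ge2$, $h\ge1$ and finite ordered sets $U_1,U_2$. Write $[a]=\{1,\dots,a\}$. Let $\Omega_0$ consist of all $\omega=(u,v,y,z)$ with $u\in U_1$, $v\in U_2$ and $y,z\in[a]^h$. We regard $\Omega_0$ as a planar grid whose coordinates are the words

$$(u,y_h,\dots,y_1),\qquad(v,z_1,\dots,z_h),$$

ordered lexicographically. Fixing a prefix of each word defines a box.

Define the *states* of $\omega$ by

$$w^j=(u,v,z_1,\dots,z_j,y_{j+1},\dots,y_h),\qquad j=0,\dots,h.$$

For $1\le j\le h$ and $w\in U_1\times U_2\times[a]^h$, the *rectangle* $(j,w)$ is the set of $\omega$ with $w^{j-1}=w^j=w$. It is obtained by fixing a prefix of each word. There are $h|U_1||U_2|a^h$ rectangles.

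The number $\operatorname{dep}(\omega)$ of rectangles containing $\omega$ equals the number of $j$ with $y_j=z_j$. Under the uniform probability $\nu_0$ on $\Omega_0$, it is binomial with parameters $h$ and $1/a$.

To get exact constants we need to know how much of $\Omega_0$ a family of rectangles leaves uncovered. Write $\operatorname{KL}(\nu)=\sum_\omega\nu(\omega)\ln(\nu(\omega)/\nu_0(\omega))$.

**LEMMA 5.** *Let a family contain a proportion at most $\theta$ of the rectangles. There is a probability $\nu$, supported on the points that this family does not cover, such that:*

*(a) $(u,v,z)$ is uniformly distributed under $\nu$;*

*(b) $\operatorname{KL}(\nu)\le h(\theta+3/a)/a$;*

*(c) the mean of $\operatorname{dep}(\omega)$ under $\nu$ is at least $h(1-2\theta)/a$.*

*Proof.* We generate $w^0,\dots,w^h$, and hence $\omega$, as a Markov chain with $w^0$ uniform. Step $j$ moves within a *line*, that is, a set of $a$ states differing only in the $j$-th letter from $[a]$. If all transition probabilities within lines are $1/a$, we obtain $\nu_0$.

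On a line for step $j$, mark the states $w$ for which $(j,w)$ belongs to the family. Let $t_0$ be their number. If $t_0=1$, mark one more state. Let $t$ be the final number of marks.

Give a transition between distinct marked states probability $t/((t-1)a)$, and a transition from a marked state to itself probability 0. Give all other transitions on the line probability $1/a$.

This matrix is stochastic and symmetric, so every $w^j$ is uniform. This proves (a). The chain never stays at a marked state, so $\omega$ is uncovered.

By the chain rule for relative entropy, step $j$ contributes to $\operatorname{KL}(\nu)$ the average over its lines of

$$\frac{t^2}{a^2}\ln\frac t{t-1}\le\frac{t+2}{a^2}\le\frac{t_0+3}{a^2},$$

where the left side is read as 0 when $t=0$. The average of $t_0$ over all steps and lines is at most $\theta a$, which gives (b).

On a given line, the probability that $w^{j-1}=w^j$ is $(a-t)/a^2\ge(a-2t_0)/a^2$. This gives (c). □

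We shall also use two standard consequences of the log-sum inequality. For $E\subset\Omega_0$,

$$\nu(E)\ln\frac1{\nu_0(E)}\le\operatorname{KL}(\nu)+\ln2,\qquad\text{and}\qquad\nu_0(E)\ge e^{-\operatorname{KL}(\nu)}\ \text{ if }\nu(E)=1.\tag{6}$$

## 4. LOWER BOUNDS FOR AN ARBITRARY RULE

Given $0<\eta<1$, put

$$\lambda=\eta/2,\qquad\theta=(1-\eta/2)\lambda,\qquad\theta_0=1-e^{-\lambda}>\theta.$$

Choose an integer $a$ with $\theta+3/a<\theta_0$, and set

$$\rho=(\theta+3/a)/a,\qquad\sigma=\theta_0/a-\rho>0.\tag{7}$$

For this $a$,

$$\sum_\omega\nu_0(\omega)\,e^{-\lambda\operatorname{dep}(\omega)}=(1-\theta_0/a)^h\le e^{-h(\rho+\sigma)}.\tag{8}$$

These constants are used in part (c) below and in Section 5.

**THEOREM 3.** *In each of the following cases there are, for all large $m$, data with $S_0$ a simplex and $T=2$ such that (P) is feasible and, with high probability, every certificate has at least the stated size:*

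*(a) $\lfloor m/\ln m\rfloor$, if $n\ge2$;*

*(b) $m/25$, if $n\ge4$;*

*(c) $(1-\eta)m$, if $0<\eta<1$ and $n\ge n_0(\eta)$.*

Part (b) is in substance the theorem of [13], transferred to (P). The use of independent copies in (c) follows [8].

*Proof.* By Lemma 4(a), it suffices to find a set $X$ that, with high probability, is covered by the sample but by no small part of it. Unused grid coordinates have $n_j=1$.

(a) Take $n_1=\lfloor m/\ln m\rfloor$ and $X=\Omega$, and let $\mu$ be uniform on the one-point boxes. The expected number of uncovered points is at most $n_1e^{-m/n_1}\le1/\ln m$. Every cover has $n_1$ distinct boxes.

(b) Here take

$$a=2,\qquad h=\lfloor\log_2(m/\ln^2m)\rfloor,\qquad|U_1|=\lfloor m/(6h2^h)\rfloor,\qquad|U_2|=1.$$

The number $Z$ of rectangles satisfies $Z\le m/6$ and $Z\sim m/6$. Let $\mu$ be uniform on them, and let $X=\{\omega:\operatorname{dep}(\omega)\ge h/4\}$.

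Since $|X|\le m^2$ and $3/(2\ln2)>2$, the expected number of uncovered points of $X$ is at most $m^2e^{-3h/2}=o(1)$. By Lemma 5(c), no family of at most $Z/4$ rectangles covers $X$.

(c) Use the constants (7). Let $\Omega$ be the product of $r=\lfloor d/2\rfloor$ copies of $\Omega_0$, where

$$h=\lfloor\tfrac12\log_am\rfloor,\qquad|U_1|=\lfloor m/(\lambda rha^h)\rfloor,\qquad|U_2|=1.$$

Extend the rectangles of each copy to boxes of $\Omega$, and let $\mu$ be uniform on these boxes. Their number $Z$ satisfies $Z\le m/\lambda$ and $Z\sim m/\lambda$.

Let $X$ consist of $K=\lceil me^{rh\rho}\rceil$ independent uniform points of $\Omega$, independent of the sample. By (8), the expected number of them left uncovered by the sample is at most $2me^{-rh\sigma}$. This tends to 0 if $r\sigma>2\ln a$, a condition that defines $n_0(\eta)$.

Fix the sample. Apply Lemma 5(b) and (6) in each copy, with the proportion of rectangles used in that copy. Any family of at most $\theta Z$ boxes then leaves a proportion at least $e^{-rh\rho}$ of $\Omega$ uncovered. It therefore covers $X$ with probability at most $e^{-m}$.

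There are only $2^m$ subsamples, and $\theta Z\ge(1-\eta)m$ for large $m$. Thus the assertion holds with high probability over $X$ and the sample together. By Fubini's theorem it holds for some fixed $X$. □

## 5. SHARPNESS OF THE CONSTANT

**THEOREM 4.** *Let $n\ge4$, $0<q<1-1/d$ and $0<\eta<1$. For all large $m$ there are data with $S_0$ a simplex and $T=2$ such that (P) is feasible and, with high probability, Algorithm F makes more than $(1-\eta)\lfloor qm\rfloor$ cuts.*

Almost all the mass of $\mu$ will lie on rectangles. We add a second family of boxes, called blocks. They ensure that the whole sample covers $X$, but the blocks used by the algorithm do not relieve it of using nearly all the early rectangles.

*Proof.* Put $s=\lfloor qm\rfloor$ and use the constants (7). Choose $\kappa>0$ and then an integer $H\ge2$ such that

$$\kappa(1+\ln a)<1-\frac{qd}{d-1},\qquad H>\frac4{\kappa\sigma}.\tag{9}$$

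Implied constants may depend on all these fixed parameters.

*Step 1. The distribution.* Put

$$J=(d-1)H,\qquad h=\lfloor\kappa\ln m\rfloor,\qquad Q=\Big\lfloor\Big(\frac m{a^h\ln^7m}\Big)^{1/H}\Big\rfloor.$$

Let $\Gamma$ be the largest integer for which $Z=ha^hQ^H\Gamma^2$ satisfies $Z\lambda/s\le1-(\ln m)^{-1/2}$. Then

$$\Gamma=\Theta(\ln^3m),\qquad Z\sim s/\lambda,\qquad W:=a^hQ^H\Gamma=\Theta(m/\ln^4m).$$

The coordinates of a point of $\Omega$ are the lexicographically ordered words

$$\omega_1=(\xi^1,u',y_h,\dots,y_1),\qquad\omega_2=(v,z_1,\dots,z_h,\xi^2),\qquad\omega_j=\xi^j\quad(3\le j\le d),$$

where $\xi^j\in[Q]^H$, $\ u',v\in[\Gamma]$ and $y,z\in[a]^h$. In particular $n_j\le W$ for every $j$.

With $u=(\xi^1,u')$, the variables $(u,v,y,z)$ form a grid $\Omega_0$ as in Section 3. Its $Z$ rectangles extend to boxes of $\Omega$.

For $2\le j\le d$, put $j'=1$ if $j=2$, and $j'=2$ otherwise. For $1\le t\le H$, a *block of level* $(j,t)$ is obtained by fixing $v$, $z$, the first $t$ letters of $\xi^j$, and the first $H-t$ letters of $\xi^{j'}$. Blocks are boxes, and the $W$ blocks of each of the $J$ levels partition $\Omega$.

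Define $\mu$ by giving probability

- $\lambda/s$ to each rectangle;
- $p_0=d\ln m/(Jm)$ to each block;
- $\ln^2m/m$ to each auxiliary inequality.

The last two kinds have total mass $O(\ln^{-2}m)$, so the sum is less than 1. Put the remaining mass on one auxiliary inequality. With high probability all auxiliary inequalities occur among the first $s$ constraints.

*Step 2. Free blocks.* Call a block *free* if it does not occur among the first $s$ constraints. Put

$$\pi=e^{-sp_0}=m^{-qd/J+o(1)}.$$

By (9), for large $m$ we have $\pi\ge m^{-1/H}$, and $Q\pi$ exceeds a fixed positive power of $m$.

A *row* is a set of $Q$ blocks of one level that differ only in one specified $\xi$-letter. There are $O(m)$ rows. If $s$ is replaced by a Poisson variable of mean $s$, the blocks are free independently with probability $\pi$. Conditioning this variable to equal $s$ costs a factor $O(\sqrt m)$. Chernoff's inequality therefore shows that, with high probability,

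$$\text{every row contains between }Q\pi/2\text{ and }2Q\pi\text{ free blocks.}\tag{10}$$

Assume (10). Call a point *free* if all its $J$ blocks are free, and call $(\xi^1,v,z)$ its *origin*. We need two estimates.

First, for each origin, a proportion at least $(\pi/2)^J$ of the choices of $(\xi^2,\dots,\xi^d)$ gives a free point. To see this, choose their letters in order. Each letter selects one new block from a row.

Second, the free points in a given block make up a proportion at most $(2\pi)^{J-2}/W$ of $\Omega$. Let the block have level $(j,t)$, and choose the remaining $\xi$-letters one at a time in the following order.

- The rest of $\xi^j$ selects the blocks of levels $(j,t+1),\dots,(j,H)$.
- The rest of $\xi^{j'}$ selects those of levels $(j,t-1),\dots,(j,1)$.
- If $j>2$, the word $\xi^1$ selects those of levels $(2,H-1),\dots,(2,1)$.
- Each remaining word $\xi^i$ selects those of levels $(i,1),\dots,(i,H)$.

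At least $J-2$ blocks are selected in this way, each from a row by a new letter. The estimate follows from (10).

*Step 3. Uncovered points.* Call $I\subset\{1,\dots,m\}$ *small* if

$$|I|\le(1-\eta)s\qquad\text{and}\qquad|\{i\in I:i>s\}|\le me^{-h\sigma/2}.$$

We claim that, under (10) and for large $m$, the boxes of any small $I$ leave uncovered a proportion of $\Omega$ at least

$$2^{-J-1}\pi^Je^{-h(\rho+\sigma/4)}.\tag{11}$$

A block of $I$ that contains a free point has index greater than $s$. By Step 2, the free points covered by blocks of $I$ make up a proportion of $\Omega$ at most

$$\frac{me^{-h\sigma/2}(2\pi)^{J-2}}W=O\big(m^{-\kappa\sigma/2+2/H}\ln^4m\big)\,\pi^J=o(\pi^J),$$

where we used (9).

Call an origin *good* if a proportion at least $2^{-J-1}\pi^J$ of the choices of $(\xi^2,\dots,\xi^d)$ avoids all blocks of $I$. By the first estimate of Step 2 and Markov's inequality, a proportion $1-o(1)$ of the origins is good, uniformly in $I$.

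The set $I$ contains at most $(1-\eta)s\le\theta Z$ rectangles. Let $\nu$ be given for them by Lemma 5. Let $E\subset\Omega_0$ consist of the points that avoid these rectangles and have a good origin.

Lemma 5(a) gives $\nu(E)=1-o(1)$. Then Lemma 5(b) and (6) give $\nu_0(E)\ge e^{-h(\rho+\sigma/4)}$ for large $m$. This proves (11).

*Step 4. The set $X$.* Let $X$ consist of

$$K=\big\lceil m\,\pi^{-J}e^{h(\rho+\sigma/3)}\big\rceil$$

independent uniform points of $\Omega$, independent of the sample. With high probability the following three statements hold.

(I) *The sample covers $X$.* A point avoids all sampled blocks with probability at most $e^{-mJp_0}=m^{-d}$. Since $\rho+\sigma<1$, we have $K\le m^{1+qd+\kappa+o(1)}$, and $1+qd+\kappa<d$ by (9).

(II) *The first $s$ constraints leave at most $me^{-h\sigma/2}$ points of $X$ uncovered.* A point $\omega$ is left uncovered with probability at most $\pi^Je^{-\lambda\operatorname{dep}(\omega)}$. By (8), the expected number of such points is at most $2me^{-2h\sigma/3}$. Now apply Markov's inequality.

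(III) *No small set covers $X$.* Fix a sample satisfying (10). For large $m$ the quantity (11) is at least $m/K$, so a given small set covers $X$ with probability at most $e^{-m}$. There are at most $2^m$ such sets.

By Fubini's theorem we can fix $X$ so that (I)–(III) hold with high probability over the sample. Form problem (P) as in Section 3, and let $I$ be the set of cuts of Algorithm F.

By (I) and Lemma 4(a), the boxes of $I$ cover $X$, so $I$ is not small. By (II) and Lemma 4(b), it has at most $me^{-h\sigma/2}$ indices greater than $s$. Hence $|I|>(1-\eta)s$. □

*Proof of Theorem 1.* For $n\ge4$, combine Theorem 2(a) with Theorem 4, letting $q\to1-1/d$ and $\eta\to0$. For $n=2,3$, combine Theorems 2(b) and 3(a). □

*Remark 2.* The lower bounds are worst-case statements. Their distributions depend on $m$ and have coefficients of exponential size. We make no claim that they are attained by one fixed distribution or by well-conditioned problems.

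## 6. ILLUSTRATIVE EXAMPLE

We show that Theorem 2 fails for the rule of the most violated constraint, even when $n=2$ and all $A_i$ are unit vectors. Put $K=m^3$ and take

$$S_0=\{x\ge0:x_1+x_2\le K\},\qquad\langle c,x\rangle=x_2,\qquad g(x)=x_1+4^{K+1}x_2-K,\qquad\varepsilon=K/2.$$

A random constraint is

$$\frac{4^{-t}(t-x_1)-x_2}{\sqrt{1+16^{-t}}}\le0,$$

with $t$ uniform on $\{1,\dots,K\}$.

Let $\bar t$ be the largest parameter among the cuts made so far, with $\bar t=0$ at the start. On $S_k$ we have $x_1+4^{\bar t}x_2\ge\bar t$, so the trial point is $(\bar t,0)$. It violates exactly the constraints with $t>\bar t$, by the amount

$$\frac{4^{-t}(t-\bar t)}{\sqrt{1+16^{-t}}},$$

which strictly decreases as the integer $t>\bar t$ increases.

The most violated constraint is therefore the one with the smallest sampled $t>\bar t$. With probability at least $1-1/m$ the sampled parameters are distinct, and this rule makes all $m$ cuts. Algorithm F cuts only at the successive record values of the sample, so it makes at most $1+\ln m$ cuts on average.

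## REFERENCES

[1] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Programming, 102 (2005), 25–46.

[2] M. C. Campi, S. Garatti and F. A. Ramponi, *A general scenario theory for nonconvex optimization and decision making*, IEEE Trans. Automat. Control, 63 (2018), 4067–4078.

[3] B. Chazelle and J. Friedman, *A deterministic view of random sampling and its use in geometry*, Combinatorica, 10 (1990), 229–249.

[4] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), 488–499.

[5] K. L. Clarkson and P. W. Shor, *Applications of random sampling in computational geometry, II*, Discrete Comput. Geom., 4 (1989), 387–421.

[6] D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), 127–151.

[7] J. Komlós, J. Pach and G. Woeginger, *Almost tight bounds for ε-nets*, Discrete Comput. Geom., 7 (1992), 163–173.

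[8] A. Kupavskii, N. H. Mustafa and J. Pach, *New lower bounds for ε-nets*, Proc. 32nd Symposium on Computational Geometry, 2016.

[9] J. Matoušek, R. Seidel and E. Welzl, *How to net a lot with little: small ε-nets for disks and halfspaces*, Proc. 6th Symposium on Computational Geometry, 1990, 16–22.

[10] P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika, 17 (1970), 179–184.

[11] N. H. Mustafa, *Computing optimal epsilon-nets is as easy as finding an unhit set*, Proc. 46th International Colloquium on Automata, Languages and Programming, 2019.

[12] N. D. Nghia and N. D. Hieu, *A method for solving reverse convex programming problems*, Acta Math. Vietnam., 11 (1986), No. 2.

[13] J. Pach and G. Tardos, *Tight lower bounds for the size of epsilon-nets*, J. Amer. Math. Soc., 26 (2013), 645–658.

[14] T. V. Thieu, B. T. Tam and V. T. Ban, *An outer approximation method for globally minimizing a concave function over a compact convex set*, Acta Math. Vietnam., 8 (1983), 21–40.
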